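# ABOUT THE IRREDUCIBILITY AND THE DOEBLIN RECURRENCE OF THE CLVQ ALGORITHM: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

Bouton and Pagès proved two main theorems on the competitive learning vector quantization (CLVQ) algorithm with constant gain in dimension $d\ge2$: irreducibility on open sets and Doeblin recurrence. We derive both from one elementary property of closed sets of configurations, which involves neither the gain nor any probability. The resulting irreducibility is uniform in the starting value. As a consequence, Doeblin recurrence holds when the support of the stimuli is path-connected, where convexity was previously assumed.

*Key words and phrases.* Vector quantization, Kohonen algorithm, Markov chain, uniform ergodicity, configuration space.

## Introduction and main definitions

Vector quantization summarizes a probability distribution $\mu$ on $\mathbb R^d$ by $n$ points. The CLVQ algorithm, which is Kohonen's algorithm [6] without neighbors, looks for such points on line: each new sample, or *stimulus*, attracts the point nearest to it. When the gain is constant the points never settle, and one asks instead whether their distribution converges. The difficulty is that the nearest point depends discontinuously on the configuration. In particular, estimates obtained by steering the points one at a time deteriorate when two of them are close.

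*Definition of the algorithm.* Let $\mu$ have compact support $S$, let $C$ be the convex hull of $S$, and fix $n\ge1$ and $\varepsilon\in(0,1)$. For $x\in(\mathbb R^d)^n$ and $\omega\in\mathbb R^d$, the set of nearest indices is

$$W(x,\omega):=\Big\{i \;\Big|\; \|x_i-\omega\|=\min_{1\le j\le n}\|x_j-\omega\|\Big\}.$$

We use two ways of changing the $i$th component of $x$ while the others stay fixed:

- the *step* $F_i(x,\omega)$ replaces $x_i$ by $(1-\varepsilon)x_i+\varepsilon\omega$;
- the *jump* $J_i(x,\omega)$ replaces $x_i$ by $\omega$.

Given i.i.d. stimuli $(\omega^t)_{t\ge1}$ with law $\mu$, the CLVQ algorithm is the Markov chain on the compact set $C^n$ defined by

$$X^{t+1}=F_i(X^t,\omega^{t+1}),\qquad i=\min W(X^t,\omega^{t+1}).$$

Its law when $X^0=x$ is written $\mathbb P_x$.

*Earlier results.* In dimension one the algorithm preserves the order of the points, and this case was studied in [2]. For $d\ge2$, Bouton and Pagès [3] obtained irreducibility on open sets when $S$ is path-connected with nonempty interior (their Theorem 1). They obtained Doeblin recurrence when $S$ is convex and $\mu$ locally dominates a multiple of Lebesgue measure (their Theorem 3). The two proofs take six propositions and four lemmas. They drag components along subdivided paths within prescribed safety margins. To gain uniformity, they then separate the components by a fixed distance and construct paths of controlled length around the obstacles.

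Burton and Faris [4] showed, for uniform stimuli, that two unlabelled configurations driven by the same stimuli approach each other exponentially fast. Sadeghi [8] later obtained Doeblin's condition for multidimensional Kohonen algorithms with a neighborhood function, using the theory of T-chains [7, Chapter 6].

*Method and sources.* We study the set of starting values near which the desired lower bound fails. This set is closed, so steps can be replaced by jumps, and all error terms disappear. An extremal argument then shows that the set is empty. No quantitative dragging or separation estimate is needed.

Four ideas are taken from [3]: repeating a stimulus (Lemma 1 there), moving first the foremost component on a path (Proposition 2), sending components far away in order to attract one from outside $S$ (Lemma 2 and Proposition 5), and the final change of variables (Lemma 3). Treating ties by a set-valued map with closed graph, and considering its weakly invariant closed sets, is standard in viability theory [1]. Passing from local to uniform bounds by compactness is standard for T-chains. The only result we quote without proof is Doeblin's classical theorem.

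Section 1 treats irreducibility and Section 2 treats Doeblin recurrence.

Throughout, $B(u,r)$ is the open Euclidean ball, $B_n(x,r):=\prod_{i=1}^nB(x_i,r)$, and $\lambda$ is Lebesgue measure on $\mathbb R^d$. Open subsets of $C^n$ are understood in the relative topology. For $k\ge1$, we write $D_k$ for the set of $k$-tuples of pairwise distinct points of $S$.

## 1. Uniform irreducibility on open sets

### 1.1. The main result

Our assumption in this section is:

$$S\text{ is path-connected and contains a closed two-dimensional disk }\Delta\text{ of positive radius.}\tag{1}$$

**Theorem 1.** *Assume* (1), *and let $U$ be an open subset of $C^n$ that meets $S^n$. Then, for every large enough $t$,*

$$\inf_{x\in C^n}\mathbb P_x(X^t\in U)>0.$$

**Remark.** Assumption (1) holds if $d\ge2$ and $S$ is path-connected with nonempty interior. So Theorem 1 contains Theorem 1 of [3], which asserts that $U$ is hit with positive probability from each $x\in C^n$. It also contains the extension to disks stated there without proof.

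### 1.2. Closed sets that are stable under jumps

This subsection is purely geometric.

**Definition 1.** A set $Z\subset C^n$ is *jump-stable* if, for every $x\in Z$ and every $\omega\in S$, there is at least one $i\in W(x,\omega)$ with $J_i(x,\omega)\in Z$.

**Proposition 1.** *Under* (1), *every nonempty closed jump-stable set contains $S^n$.*

The proof uses two lemmas. The first says that an isolated component wins all the stimuli near it.

**Lemma 1.** *Let $y\in C^n$, $r>0$ and an index $i$ satisfy $\|y_i-y_j\|\ge4r$ for all $j\ne i$. If $x\in B_n(y,r)$ and $\omega\in B(y_i,r)$, then $W(x,\omega)=\{i\}$, and both $F_i(x,\omega)$ and $J_i(x,\omega)$ lie in $B_n(y,r)$.*

**Proof.** We have $\|x_i-\omega\|<2r<\|x_j-\omega\|$ for $j\neq i$, and $B(y_i,r)$ is convex. □

**Lemma 2.** *Under* (1), *$D_k$ is dense in $S^k$ and path-connected.*

**Proof.** Density holds because $S$ has no isolated point.

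Call a *slide* the motion of one component along a path in $S$ that avoids the other components. Since $\Delta$ minus a finite set is path-connected, a component in $\Delta$ can slide to any unoccupied point of $\Delta$. Hence any two elements of $D_k\cap\Delta^k$ are joined by slides, through a third element that shares no point with either of them.

It remains to show that if $u\in D_k$ has components outside $\Delta$, slides can reduce their number. Take a path $\gamma:[0,1]\to S$ from one of them to $\Delta$, stopped at its first entrance into $\Delta$. If $\gamma(1)$ is occupied, free it by a slide within $\Delta$. Let $s$ be the last time at which $\gamma(s)$ is occupied. Then $s<1$, so the component at $\gamma(s)$ is outside $\Delta$, and it slides into $\Delta$ along $\gamma|_{[s,1]}$. □

**Proof of Proposition 1.** Let $Z$ be such a set. Choose $x\in Z$ maximizing

$$N(x):=\operatorname{card}\big(S\cap\{x_1,\dots,x_n\}\big),$$

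the number of distinct occupied points of $S$, and put $k:=N(x)$. Any jump places a component in $S$, so $k\ge1$.

*Step 1: no point of $S$ is occupied twice in $x$.* Suppose that $a\in S$ is. As $a$ is not isolated in $S$, some $\omega\in S\setminus\{a\}$ is strictly nearer to $a$ than to every $x_j\ne a$. In particular, $\omega$ is unoccupied. Jump-stability gives an element of $Z$ in which one copy of $a$ has moved to $\omega$ while another remains at $a$. This increases $N$, a contradiction.

A permutation of the coordinates preserves both jump-stability and $S^n$. We may therefore assume that $(x_1,\dots,x_k)\in D_k$ and that the remaining components $x':=(x_{k+1},\dots,x_n)$, if any, lie outside $S$.

*Step 2: $(u,x')\in Z$ for every $u\in D_k$.* The set $E:=\{u\in D_k\mid (u,x')\in Z\}$ is nonempty and closed in $D_k$. Let $u\in E$. Each $u_i$ differs from all the other components of $y:=(u,x')$, so Lemma 1 applies to $y$ with a common $r>0$ for all $i\le k$. Let $v\in D_k$ satisfy $\|v_i-u_i\|<r$ for all $i\le k$. Starting from $y$, apply jump-stability with $\omega=v_1,\dots,v_k$ in turn. By Lemma 1 the indices that jump are necessarily $1,\dots,k$, so $(v,x')\in Z$. Thus $E$ is also open in $D_k$, and $E=D_k$ by Lemma 2.

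*Step 3: $k=n$.* Suppose that $k<n$, and fix $a\in S$. The point $x_n\in C\setminus S$ is a nontrivial convex combination of distinct points of $S$. Since $\|\cdot-a\|^2$ is strictly convex, one of them, say $b$, satisfies $\|b-a\|>\|x_n-a\|$. Choose $u\in D_k$ so close to $(b,\dots,b)$ that

$$\|u_i-a\|>\|x_n-a\|,\qquad 1\le i\le k.$$

Then $(u,x')\in Z$ by Step 2, and $W((u,x'),a)$ contains no index $i\le k$. Jump-stability yields an element of $Z$ that occupies the $k+1$ distinct points $u_1,\dots,u_k,a$ of $S$, a contradiction.

Steps 2 and 3 give $D_n\subset Z$. Taking closures gives $S^n\subset Z$. □

### 1.3. Proof of Theorem 1

Call a set $V\subset C^n$ *good* if $\inf_{z\in V}\mathbb P_z(X^t\in U)>0$ for every large enough $t$. A finite union of good sets is good. Let $Z$ be the set of points of $C^n$ that belong to no good open set. It is closed. If it is empty, then $C^n$ is good by compactness, which is the theorem. By Proposition 1, it therefore suffices to show that $Z$ misses a point of $S^n$ and is jump-stable.

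*Step 1: $Z$ misses a point of $S^n$.* By density, there is some $y\in U\cap D_n$. Take $r>0$ so small that $V:=B_n(y,r)\cap C^n\subset U$ and Lemma 1 applies with $i=1$. Stimuli in $B(y_1,r)$ keep the chain in $V$, so

$$\mathbb P_z(X^t\in U)\ge\mu(B(y_1,r))^t>0,\qquad z\in V,\ t\ge0.$$

Thus $V$ is good and $y\notin Z$.

*Step 2: $Z$ is jump-stable.* We first prove the corresponding property for steps:

$$\forall\,x\in Z,\ \forall\,\omega\in S,\ \exists\,i\in W(x,\omega)\quad\text{such that}\quad F_i(x,\omega)\in Z.\tag{2}$$

Suppose that (2) fails at $(x,\omega)$. Then the finitely many points $F_i(x,\omega)$, $i\in W(x,\omega)$, lie in one good open set $V$. Strict inequalities between distances persist under small perturbations, and each $F_i$ is continuous. So there is a $\delta>0$ such that, for $\tilde x\in B_n(x,\delta)\cap C^n$ and $\tilde\omega\in B(\omega,\delta)\cap S$,

$$W(\tilde x,\tilde\omega)\subset W(x,\omega)\qquad\text{and}\qquad F_i(\tilde x,\tilde\omega)\in V\ \text{ for all } i\in W(x,\omega).$$

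For all these $\tilde x$, the Markov property gives

$$\mathbb P_{\tilde x}(X^{t+1}\in U)\ge\mu(B(\omega,\delta))\,\inf_{z\in V}\mathbb P_z(X^t\in U).$$

Since $\omega\in S$, the first factor is positive. Hence $B_n(x,\delta)\cap C^n$ is good, which contradicts $x\in Z$. This proves (2).

Now let $x\in Z$ and $\omega\in S$, and let $i$ be given by (2). If $x_i=\omega$, then $J_i(x,\omega)=x\in Z$. Otherwise, let $x^{(m)}$ be $x$ with its $i$th component replaced by $\omega+(1-\varepsilon)^m(x_i-\omega)$. We have $x^{(1)}\in Z$. For $m\ge1$, this component is strictly nearer to $\omega$ than $x_i$ was, so $W(x^{(m)},\omega)=\{i\}$. By (2) and induction, $x^{(m)}\in Z$ for every $m\geq 1$. As $Z$ is closed,

$$J_i(x,\omega)=\lim_{m\to\infty}x^{(m)}\in Z.\qquad\square$$

## 2. Doeblin recurrence

We use Doeblin's theorem in the following form (see [5, Chapter V] or [7, Chapter 16]).

**Theorem 2 (Doeblin).** *Let $(X^t)$ be a homogeneous Markov chain. Suppose that there are an integer $t_0\ge1$, a constant $c>0$ and a probability measure $\chi$ such that*

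$$\mathbb P_x(X^{t_0}\in A)\ge c\,\chi(A)\quad\text{for every state }x\text{ and every measurable set }A.\tag{3}$$

*Then the chain has exactly one invariant probability measure $\nu$. Moreover, $\nu\ge c\chi$ and*

$$\sup_{x,A}\,\big|\mathbb P_x(X^t\in A)-\nu(A)\big|\le(1-c)^{\lfloor t/t_0\rfloor},\qquad t\ge 1.$$

A chain satisfying (3) is called *Doeblin recurrent*, or uniformly ergodic.

### 2.1. The recurrence result

**Theorem 3.** *Let $d\ge2$ and let $S$ be path-connected. Suppose that there are a nonempty open set $O\subset\mathbb R^d$ and $\alpha>0$ such that*

$$\mu(A)\ge\alpha\lambda(A)\quad\text{for every Borel set }A\subset O.\tag{4}$$

*Then, for every $n\geq 1$ and every $\varepsilon\in(0,1)$, the CLVQ algorithm is Doeblin recurrent on $C^n$.*

**Remarks.** (a) Theorem 3 of [3] is the case $S=C$. As in that theorem, $\mu$ may have atoms or charge hyperplanes, and the starting value may have equal components.

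(b) In [3, Section 3], an invariant probability measure is conjectured to exist whenever (4) holds and $S$ is the closure of its interior. Theorem 3 confirms this for path-connected supports.

(c) Connectedness cannot simply be dropped from Theorem 3. Let $n\ge2$, and let $S$ consist of two closed unit balls $S_1,S_2$ at distance greater than $2$. Then $S_1\times S_2^{n-1}$ and $S_2\times S_1^{n-1}$ are disjoint absorbing sets. Likewise, $d\ge2$ is needed because the order of the points is preserved when $d=1$.

### 2.2. Proof of Theorem 3

By (4) we have $O\subset S$, so (1) holds. Choose balls $B(y_i,r)\subset O$, $1\le i\le n$, whose centers are at least $4r$ apart, and put $U:=B_n(y,\varepsilon r/2)\subset S^n$. Theorem 1 provides an integer $T$ such that

$$\beta:=\inf_{x\in C^n}\mathbb P_x(X^T\in U)>0.$$

We finish with the change of variables used in [3]. Start the chain at $z\in U$. If $\xi:=(\omega^1,\dots,\omega^n)$ lies in $B_n(y,r)$, the successive winners are $1,\dots,n$ by Lemma 1, so $X^n=(1-\varepsilon)z+\varepsilon\xi$. For a Borel set $A\subset U$, the set $A_z:=(A-(1-\varepsilon)z)/\varepsilon$ is contained in $B_n(y,r)$, because every $a\in A$ satisfies

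$$\Big\|\frac{a_i-(1-\varepsilon)z_i}{\varepsilon}-y_i\Big\|\le\frac{\|a_i-y_i\|+(1-\varepsilon)\|z_i-y_i\|}{\varepsilon}<r,\qquad 1\le i\le n.$$

Hence, by (4),

$$\mathbb P_z(X^n\in A)\ge\mu^{\otimes n}(A_z)\ge\alpha^n\varepsilon^{-nd}\lambda^{\otimes n}(A).$$

Conditioning at time $T$, we obtain for every $x\in C^n$ and every Borel set $A\subset C^n$

$$\mathbb P_x(X^{T+n}\in A)\ge\beta\,\alpha^n\varepsilon^{-nd}\,\lambda^{\otimes n}(A\cap U).$$

This is (3), with $t_0=T+n$ and $\chi$ the uniform distribution on $U$. □

## Conclusion

Both main theorems of [3] follow from the fact that a nonempty closed jump-stable set contains $S^n$. The gain enters the irreducibility proof only through the decrease of $(1-\varepsilon)^m$ to $0$, and the condition $d\ge2$ only through the connectedness of $D_k$. Since uniformity comes from compactness, the argument gives no explicit values for $T$ and $\beta$. It also does not settle the existence of an invariant probability measure for disconnected supports.
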